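# The Q Method for Semidefinite Programming Is Polynomial after One Congruence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Q method of Alizadeh, Haeberly and Overton applies Newton's method to the eigenvalues and common eigenvectors of the primal and dual matrices of a semidefinite program (SDP). We prove polynomial iteration bounds for it in exact arithmetic, keeping its Newton equations and taking full steps. The centering parameter is tied to the smallest relative eigenvalue gap, and one congruence is applied to the data at the outset. Consider any strictly feasible SDP of order $n$ with independent constraints, started on its central path. After a strongly graded random congruence, drawn independently of the data, an expected $O(\sqrt n\log(1/\epsilon))$ iterations reduce the duality gap by a factor $\epsilon$. A random congruence within $\eta$ of the identity gives $O(n^2\eta^{-1}\log(1/\epsilon))$. Under strict complementarity and nondegeneracy, the same iteration converges Q-quadratically with probability one, even if the original solution has repeated positive eigenvalues. We also give a deterministic version for prescribed $\epsilon$, an infeasible-start version for problems with a solution of known size, and a smoothed bound that needs no congruence. The main tool is an eigenvalue repulsion inequality for Wishart matrices that is uniform in the covariance.

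## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric matrices of order $n\ge2$, with inner product $A\bullet B=\mathbf{tr}\,AB$ and the semidefinite order $\succeq$. Data $A_1,\dots,A_m,C\in\mathcal S^n$ and $b\in\mathbb R^m$ determine the SDP

$$\min\ C\bullet X\quad\text{s.t.}\quad A_k\bullet X=b_k\ \ (k=1,\dots,m),\quad X\succeq0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_{k=1}^m y_kA_k+Z=C,\quad Z\succeq0. \tag{2}$$

We make two standing assumptions. The first is dropped in Section 6.

**Assumption 1.** Problems (1) and (2) have feasible points with $X\succ0$ and $Z\succ0$.

**Assumption 2.** No nontrivial linear combination of $A_1,\dots,A_m$ vanishes.

For each $\mu>0$, exactly one feasible triple $(X^\mu,y^\mu,Z^\mu)$ then satisfies $X^\mu Z^\mu=\mu I$ [NN94]. These triples form the central path. The matrices $X^\mu$ and $Z^\mu$ share a basis of eigenvectors, which suggests following the path with iterates of the form

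$$X=Q\Lambda Q^T,\qquad Z=Q\Omega Q^T,\qquad \Lambda=\mathbf{Diag}(\lambda),\quad \Omega=\mathbf{Diag}(\omega),\quad Q^TQ=I. \tag{3}$$

The centering condition becomes $\lambda_i\omega_i=\mu$, as in linear programming (LP). Newton's method in the variables $(Q,\lambda,\omega,y)$ is the Q method [AHO94, AHO98].

Four primal-dual methods are compared in [AHO98]. Three of them, the $XZ$, Nesterov-Todd and $XZ+ZX$ methods, have versions that need $O(\sqrt n\log(1/\epsilon))$ iterations [KSH97, NT98, Mon98]. For the Q method, [AHO98] gives local quadratic convergence to a nondegenerate, strictly complementary solution whose positive eigenvalues are simple. It also reports that the method usually fails from distant starting points. Xia and Alizadeh [XA08, AX11] extended the method to second-order and symmetric cones and gave convergence results for infeasible interior-point variants. We know of no earlier polynomial bound. The nearest polynomial algorithms are Permenter's geodesic method [Per23], whose iterates satisfy $XZ=\mu I$, and the smoothing Newton method of [DDLZ26]. Neither uses eigenvectors as Newton variables, so neither is affected by multiple eigenvalues.

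We show that, near the central path, close eigenvalues are the only obstacle for the Q method, and that a change of basis removes this obstacle. For nonsingular $G$, the *congruence*

$$A_k\leftarrow G^{-T}A_kG^{-1},\quad C\leftarrow G^{-T}CG^{-1},\qquad X\leftarrow GXG^T,\quad Z\leftarrow G^{-T}ZG^{-1} \tag{4}$$

gives an equivalent SDP. It preserves $b$, $y$ and $X\bullet Z$, and it maps central path to central path. It does change the eigenvalues, and one random $G$ separates them along the whole path.

The plan is as follows. Section 2 states the method and our rule for reducing $\mu$. Section 3 bounds the number of iterations by an integral of the reciprocal eigenvalue gap along the central path. Section 4 estimates this gap after a random congruence. Section 5 deduces the main result: from a central starting point, the expected number of iterations is $O(\sqrt n\log(1/\epsilon))$ for a graded $G$ of condition number $n^{O(n)}$, and $O(n^2\eta^{-1}\log(1/\epsilon))$ for a $G$ within $\eta$ of the identity. Section 6 allows an infeasible start, given a bound on a complementary solution, at the cost of a factor $\sqrt n$. Section 7 proves almost sure quadratic convergence for the methods of Section 5 with random $G$, under strict complementarity and nondegeneracy.

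Several ideas are borrowed. That a generic path of symmetric matrices avoids multiple eigenvalues goes back to von Neumann and Wigner [NW29]. Counting Newton steps by integrating a condition number along a path is Shub's approach [Shu09], applied to eigenproblems in [ABBCS18]. Random perturbation is used to separate eigenvalues in [BGKS23]. Here the randomization leaves the problem unchanged up to equivalence.

All results assume exact real arithmetic, with exact sampling and an exactly diagonalized starting point. The guaranteed steps are short, the constants are not optimized, and we report no experiments.

As to notation, $\|\cdot\|$ is the Frobenius or Euclidean norm and $\|\cdot\|_2$ is the spectral norm. A superscript $+$ marks a quantity after one step. Throughout, $0<\epsilon\le\frac12$. Constants in $O(\cdot)$ are absolute, except in Section 7.

## 2 The Q Method and Its Step Rule

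An *iterate* is a quadruple $(Q,\lambda,\omega,y)$, with $X$ and $Z$ given by (3). The unknowns of a step are diagonal matrices $\Delta\Lambda,\Delta\Omega$, a skew-symmetric matrix $S$, and a vector $y^+$. Put

$$\bar X^+=Q(\Lambda+\Delta\Lambda+S\Lambda-\Lambda S)Q^T,\qquad \bar Z^+=Q(\Omega+\Delta\Omega+S\Omega-\Omega S)Q^T. \tag{5}$$

The Newton equations with *target* $\mu$ form the square linear system

$$A_k\bullet\bar X^+=b_k\ \ (k=1,\dots,m),\qquad \sum_k y_k^+A_k+\bar Z^+=C,\qquad \Lambda\,\Delta\Omega+\Omega\,\Delta\Lambda=\mu I-\Lambda\Omega. \tag{6}$$

The full step is

$$\Lambda^+=\Lambda+\Delta\Lambda,\qquad \Omega^+=\Omega+\Delta\Omega,\qquad Q^+=Q\,\mathbf{cay}(S), \tag{7}$$

where $\mathbf{cay}(S)=(I+\frac12S)(I-\frac12S)^{-1}$ is the Cayley transform. This is the step of [AHO98, Section 6] with all three steplengths equal to one.

The iterates need not be feasible, but the matrices (5) satisfy the linear constraints. We therefore attach to each iterate two *companions*: a symmetric $\bar X$ with $A_k\bullet\bar X=b_k$ for all $k$, and $\bar Z=C-\sum_ky_kA_k$. After a step, the companions are (5). The system (6) does not involve the old companions or the old $y$.

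For $\lambda,\omega>0$, define

$$P=\Lambda^{-1/2}Q^T\bar XQ\Lambda^{-1/2}-I,\qquad R=\Omega^{-1/2}Q^T\bar ZQ\Omega^{-1/2}-I,\qquad f_i=\frac{\mu}{\lambda_i\omega_i}-1,$$

and the proximity measure

$$\delta(\mu)=\max\{\|P\|,\|R\|,\|f\|\}.$$

The *relative gap* of $X$ is

$$g(X)=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\max(\lambda_i,\lambda_j)}=1-e^{-a(X)},\qquad a(X)=\min_{i\neq j}|\log\lambda_i-\log\lambda_j|.$$

It is unchanged when $X$ is inverted or multiplied by a positive number. Since eigenvalues are monotone in the semidefinite order,

$$e^{-s}X\preceq X'\preceq e^sX\quad\Longrightarrow\quad |g(X')-g(X)|\le2s. \tag{8}$$

**Definition 1.** An iterate is *acceptable for* $\mu$ if $\lambda,\omega>0$, $g(X)>0$ and $\delta(\mu)\le g(X)/2000$.

The companions of an acceptable iterate are strictly feasible, and

$$\bar X\bullet\bar Z\le\frac{(1+\delta)^2}{1-\delta}\,n\mu\le1.01\,n\mu. \tag{9}$$

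They are the output of the algorithm.

**Basic Iteration.** An iterate acceptable for some $\mu\le1$ is given.

1. Set $\mu^+=\sigma\mu$, where
$$\sigma=1-\frac{g(X)}{1000\sqrt n}. \tag{10}$$
2. As long as $\mu^+/2\ge\mu^2$, and the step from the given iterate with target $\mu^+/2$ yields an iterate acceptable for $\mu^+/2$, halve $\mu^+$.
3. Take the step (5)–(7) with target $\mu^+$, and replace $\mu$ by $\mu^+$.

We have $\lambda^T\omega/n\ge\mu(1-\delta/\sqrt n)>\mu^+$. So this is the iteration of [AHO98] with a particular choice of its centering parameter in $(0,1)$.

Step 2 is needed only for quadratic convergence. The solution of (6) is affine in the target, so one factorization serves all trials. Once the constant $\sqrt n$ is stored, the iteration uses only rational operations and comparisons.

## 3 The Newton Step near the Central Path

The following estimate involves neither the dimensions nor any condition number of the data.

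**Theorem 1** *Let $\lambda,\omega>0$ and $g=g(X)>0$, and suppose that $\delta=\delta(\mu)\le g/100$. Then the system (6) is nonsingular. The full step with target $\mu$ gives $\lambda^+,\omega^+>0$ and*

$$\delta^+(\mu)\le\frac{100\,\delta^2}{g},\qquad |g(X^+)-g|\le9\delta.$$

**Proof:** Introduce the scaled steps

$$U=\Lambda^{-1/2}(\Delta\Lambda+S\Lambda-\Lambda S)\Lambda^{-1/2},\qquad V=\Omega^{-1/2}(\Delta\Omega+S\Omega-\Omega S)\Omega^{-1/2}.$$

The last equation of (6) says that $U_{ii}+V_{ii}=f_i$. For $i\ne j$, let $\rho=\sqrt{(1+f_i)/(1+f_j)}$. Then $\sqrt{\omega_j/\omega_i}=\rho\sqrt{\lambda_i/\lambda_j}$, and so

$$U_{ij}=S_{ij}\frac{\lambda_j-\lambda_i}{\sqrt{\lambda_i\lambda_j}},\qquad V_{ij}=-\theta_{ij}U_{ij},\qquad \theta_{ij}=\frac{\rho\lambda_i-\rho^{-1}\lambda_j}{\lambda_i-\lambda_j}. \tag{11}$$

Since $|\rho^{\pm1}-1|\le1.01\delta$, we have $|\theta_{ij}-1|\le2.02\,\delta/g\le0.03$. Setting $\theta_{ii}=1$ and writing $\circ$ for the entrywise product, we obtain

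$$V=\mathbf{Diag}(f)-\theta\circ U. \tag{12}$$

The old and new companions satisfy the same linear constraints, so $(\bar X^+-\bar X)\bullet(\bar Z^+-\bar Z)=0$. In scaled form this is

$$\sum_{i,j}c_{ij}(U-P)_{ij}(V-R)_{ij}=0,\qquad c_{ij}=\big((1+f_i)(1+f_j)\big)^{-1/2}\in\Big[\frac1{1.01},\frac1{0.99}\Big].$$

By (12), $V-R=F-\theta\circ(U-P)$, where $F=\mathbf{Diag}(f)-R-\theta\circ P$ has norm at most $3.03\delta$. Hence

$$\frac{0.97}{1.01}\,\|U-P\|^2\le\frac{3.03\,\delta}{0.99}\,\|U-P\|.$$

It follows that $\|U-P\|\le3.2\delta$, and then

$$\|U\|\le4.2\,\delta,\qquad\|V\|\le5.4\,\delta. \tag{13}$$

For the homogeneous version of (6), the same argument gives $V=-\theta\circ U$ and $\sum c_{ij}\theta_{ij}U_{ij}^2=0$. Thus $U=V=0$. The $\lambda_i$ are distinct, so $S$, $\Delta\Lambda$ and $\Delta\Omega$ vanish, and $y^+=0$ by Assumption 2. This proves nonsingularity.

By (8), $g(Z)\ge g-2.02\delta\ge0.97g$. We may therefore apply Lemma 1 of the Appendix to both $(\Lambda,\Delta\Lambda,S)$ and $(\Omega,\Delta\Omega,S)$. It gives $\lambda^+,\omega^+>0$ and

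$$\|P^+\|\le\frac{3(4.2\delta)^2}{g},\qquad\|R^+\|\le\frac{3(5.4\delta)^2}{0.97g}.$$

Both bounds are at most $100\delta^2/g$. Also $\lambda_i^+\omega_i^+=\mu(1+c_{ii}U_{ii}V_{ii})$, so $\|f^+\|\le24\delta^2$. Finally, $|\log(\lambda_i^+/\lambda_i)|=|\log(1+U_{ii})|\le4.5\delta$, and (8) gives the last claim. $\square$

In particular, steps with a fixed target from an acceptable iterate drive $\delta$ to zero quadratically. The commuting pair $(X,Z)$ can thus be brought as close to its feasible companions as desired.

The radius in Theorem 1 is correct up to a constant factor.

**Example.** Let $n=2$ and $0<\zeta\le\frac14$. Let $A_1,A_2,A_3$ be a basis of $\mathcal S^2$, and choose $b$ so that the only primal feasible point is

$$X^*=I+\zeta\begin{bmatrix}1&2\sqrt2\\2\sqrt2&-1\end{bmatrix}.$$

The solution, with $Z^*=0$, is nondegenerate and strictly complementary, and $X^*$ has simple eigenvalues $1\pm3\zeta$. Start at $Q=I$, $\lambda=(1+\zeta,1-\zeta)$ and $\omega_i=\mu/\lambda_i$, with $y$ chosen so that $\bar Z=Z$. Then $\delta=4\zeta/\sqrt{1-\zeta^2}<3g(X)$.

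For any positive target $\mu'$, the system (6) gives $\Delta\Lambda=0$, $\omega_i^+=\mu'/\lambda_i$ and $S_{12}=-\sqrt2$. Therefore

$$Q^+=\frac13\begin{bmatrix}1&-2\sqrt2\\2\sqrt2&1\end{bmatrix},\qquad (Q^+)^TX^*Q^+=I+\zeta\begin{bmatrix}1&-2\sqrt2\\-2\sqrt2&-1\end{bmatrix}.$$

The next step has $S_{12}=\sqrt2$ and returns to $Q=I$. Whatever positive targets are chosen, the full-step iterates $X$ cycle with period two and never become feasible. Since $\zeta$ is arbitrary, no neighborhood of fixed size around the central path guarantees their convergence. LP has no counterpart to this behavior, because there $S=0$.

We now count iterations. Define

$$J(\epsilon)=\int_\epsilon^1\frac{d\mu}{\mu\,g(X^\mu)}\in(0,\infty].$$

**Theorem 2** *Start the Basic Iteration at an iterate acceptable for $\mu=1$. Then every step is well defined and every iterate is acceptable. If $J(\epsilon)$ is finite, then $\mu\le\epsilon$ after at most $1+2000\sqrt n\,J(\epsilon)$ iterations.*

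**Proof:** Consider an iterate acceptable for $\mu$, with $g=g(X)$. Replacing $\mu$ by $\mu'\in[\sigma\mu,\mu]$ leaves $P$ and $R$ unchanged and increases $\|f\|$ by at most $(1-\sigma)\sqrt n=g/1000$. Hence

$$\delta(\mu')\le\frac{3g}{2000}\qquad(\sigma\mu\le\mu'\le\mu). \tag{14}$$

By Theorem 1, the step with target $\sigma\mu$ gives $\delta^+\le g/4000$ and $g(X^+)\ge g/2$. The result is acceptable. The matrix of (6) does not depend on the target, so the trials in Step 2 are well defined. They preserve acceptability by construction.

By (14), (8) and Lemma 2 of the Appendix, $g(X^{\mu'})\le g+8\delta(\mu')\le2g$ on $[\sigma\mu,\mu]$. Therefore

$$\int_{\sigma\mu}^{\mu}\frac{d\mu'}{\mu'\,g(X^{\mu'})}\ge\frac{1-\sigma}{2g}=\frac1{2000\sqrt n}.$$

The intervals $[\sigma\mu,\mu]$ of different iterations have disjoint interiors, and they lie in $[\epsilon,1]$ as long as $\mu^+>\epsilon$. $\square$

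The integral can be infinite. Suppose the SDP is invariant under a nonabelian group of orthogonal congruences, as is the Lovász $\theta$ problem of the pentagon. Then $X^\mu$ commutes with the group and so has a multiple eigenvalue for every $\mu$. The system (6) is singular at every central point. The congruence (4) will remove such coincidences.

## 4 Eigenvalue Gaps under a Random Congruence

We need a bound on $\mathbb E[1/g(GXG^T)]$ that holds for every $X\succ0$. The estimates of [APSSS17] apply to an arbitrary symmetric matrix with additive Gaussian noise, but they lead to a bound on the probability of a gap below $s$ that is linear in $s$. That does not make the expectation finite. Repulsion estimates for Wigner matrices are in [NTV17]. We prove a quadratic bound for relative gaps, uniformly in $X$.

Fix $0<\eta\le\frac12$ and put $d=\lceil64n/\eta^2\rceil\le65n/\eta^2$. Let $\Gamma$ be a $d\times n$ matrix of independent standard normal variables, let $W=\Gamma^T\Gamma/d$, and let $\mathcal E$ be the event $\|W-I\|_2\le\eta$.

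With probability at least $1-2e^{-r^2/2}$, all singular values of $\Gamma$ are within $\sqrt n+r$ of $\sqrt d$ [DS01, Theorem II.13]. Taking $r=2\sqrt n$ gives $\Pr(\mathcal E)\ge\frac12$. Define

$$G_\eta=W^{1/2},\quad\text{with } W \text{ conditioned on }\mathcal E. \tag{15}$$

Then $\|G_\eta-I\|_2\le\eta$.

**Theorem 3** *For every $X\succ0$ and every $s>0$,*

$$\Pr\{a(G_\eta XG_\eta^T)\le s\}\le16\,d\,n^2s^2,\qquad \mathbb E\,\frac1{g(G_\eta XG_\eta^T)}\le\frac{66\,n^{3/2}}{\eta}.$$

**Proof:** The eigenvalue density vanishes to first order on the walls where two eigenvalues meet. We bound the total of its normal derivatives there by Green's identity, and then compare nearby points with points on the walls. Until the last paragraph, $W$ is not conditioned.

The matrix $W^{1/2}XW^{1/2}$ has the same eigenvalues as $Y=X^{1/2}WX^{1/2}$. The latter has the Wishart density, proportional to

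$$(\det Y)^{(d-n-1)/2}\exp\big(-\tfrac d2\,\mathbf{tr}\,X^{-1}Y\big).$$

Write $Y=H\,\mathbf{Diag}(e^{x_1},\dots,e^{x_n})H^T$, with $H$ orthogonal and $x$ in the cone $\mathcal C=\{x_1>\dots>x_n\}$. The Jacobian of the spectral decomposition is the product of the eigenvalue differences [Mui82, Section 3.2]. So, with respect to Haar measure in $H$ and a suitable multiple of Lebesgue measure in $x$, the pair $(H,x)$ has density $h\varphi$, where

$$h=\prod_{i<j}2\sinh\frac{x_i-x_j}2,\qquad \varphi=\exp\Big(\frac d2\sum_i(x_i-z_i)\Big),\qquad z_i=e^{x_i}(H^TX^{-1}H)_{ii}.$$

We absorb the normalizing constant into the measure on $H$.

The $z_i$ are the diagonal entries of $H^TY^{1/2}X^{-1}Y^{1/2}H$, a symmetric matrix with the same eigenvalues as $W$. Hence

$$\sum_i(1-z_i)^2\le\|W-I\|^2,\qquad |1-z_i|\le\|W-I\|_2. \tag{16}$$

Let $\nabla^2$ be the Laplacian in $x$, with $H$ fixed. Then

$$\nabla^2\varphi=\Big(\frac{d^2}4\sum_i(1-z_i)^2-\frac d2\sum_iz_i\Big)\varphi\le\frac{d^2}4\|W-I\|^2\varphi. \tag{17}$$

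By the Vandermonde formula, $h=\det[e^{q_jx_i}]$ with $q_j=(n+1)/2-j$. Therefore

$$\nabla^2h=\Big(\sum_jq_j^2\Big)h\ge0\quad\text{on }\mathcal C. \tag{18}$$

For the wall $x_i=x_{i+1}$, use the coordinates $u=x_i-x_{i+1}$ and $\xi$, where $\xi$ consists of $(x_i+x_{i+1})/2$ and the other $x_j$. This change has Jacobian one. Write $h=2\sinh(u/2)\,h_i(u,\xi)$ and define

$$F_i=\iint h_i(0,\xi)\,\varphi(0,\xi)\,d\xi\,dH,$$

where $\xi$ ranges over that wall of $\mathcal C$. On the wall, $h=0$, the inward normal derivative of $h$ is $\sqrt2\,h_i(0,\xi)$, and surface measure is $\sqrt2\,d\xi$.

For fixed $H$, products of $h$ or its derivatives with $\varphi$ or its derivatives decay exponentially, because $d/2>\max_j|q_j|$. So Green's identity applies on $\mathcal C$. Using (17) and (18) and then integrating over $H$, we get

$$2\sum_{i=1}^{n-1}F_i=\iint_{\mathcal C}\big(h\nabla^2\varphi-\varphi\nabla^2h\big)\,dx\,dH\le\frac{d^2}4\,\mathbb E\|W-I\|^2=\frac{d\,n(n+1)}4. \tag{19}$$

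Now let $s_0=1/(4n\sqrt d)$. Take a point $(u,\xi)$ of $\mathcal C$ with $u\le s_0$, and an $H$ for which $\mathcal E$ holds at this point. Then $(0,\xi)$ lies on the wall. For each $j\ne i,i+1$, pair the factors of $h_i$ that involve $x_j-x_i$ and $x_j-x_{i+1}$. The identity $\sinh(\alpha+\beta)\sinh(\alpha-\beta)=\sinh^2\alpha-\sinh^2\beta$ shows that

$$h_i(u,\xi)\le h_i(0,\xi).$$

Furthermore, with the $z_j$ evaluated at $(u,\xi)$, (16) gives

$$\log\frac{\varphi(u,\xi)}{\varphi(0,\xi)}=\frac d2\Big(z_{i+1}(e^{u/2}-1)-z_i(1-e^{-u/2})\Big)\le d\Big(\cosh\frac u2-1+\eta\sinh\frac u2\Big).$$

The right side is at most $\frac12du^2+0.55\,d\eta u$. This is at most $1$, since $u\le s_0$, $\eta\sqrt d\le\sqrt{65n}$ and $n\ge2$. The density at our point is thus at most $3u\,h_i(0,\xi)\varphi(0,\xi)$. For $s\le s_0$, (19) now yields

$$\Pr\big(\{a(Y)\le s\}\cap\mathcal E\big)\le\frac{3s^2}2\sum_iF_i\le\frac12\,d\,n^2s^2.$$

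Dividing by $\Pr(\mathcal E)$ proves the first claim for $s\le s_0$. For $s>s_0$ the claimed bound, which equals $(s/s_0)^2$, exceeds one. Integrating this tail bound gives $\mathbb E[1/a]\le2/s_0\le65n^{3/2}/\eta$. The second claim follows from $1/g\le1+1/a$. $\square$

For fixed $\eta$, Theorem 3 says that the smallest relative gap is unlikely to be much below $n^{-3/2}$, whatever $X$ may be. This is the scale of the smallest gap in the Gaussian orthogonal ensemble normalized to have bounded spectrum [FTW19].

Gaps of constant size require a graded congruence. Let

$$D_t=\mathbf{Diag}(t,t^2,\dots,t^n),\qquad G_{\rm gr}=G_{1/2}\,D_t\,H\quad\text{with } t=\frac1{3n^{10}}, \tag{20}$$

where $H$ is now a Haar-distributed orthogonal matrix independent of $G_{1/2}$. It plays the same role as in the randomized rank-revealing factorization of [DDH07].

**Theorem 4** *For every $X\succ0$, $\ \mathbb E[1/g(G_{\rm gr}XG_{\rm gr}^T)]\le200$.*

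**Proof:** By invariance of Haar measure we may take $X=\Lambda$ diagonal, with decreasing entries. Call $H$ *good* if every leading and every trailing principal submatrix has least singular value at least $\tau=n^{-5}$.

Suppose a principal submatrix of order $i$ has least singular value below $\tau$. Then one of its columns is within $\sqrt n\,\tau$ of the span of its other columns. Condition on the $i-1$ columns of $H$ that contain those other columns. Choose a unit vector $v$ orthogonal to them and supported on the rows of the submatrix. The remaining column of $H$ is uniform on the unit sphere of a subspace containing $v$. Its inner product with $v$ is therefore at most $\sqrt n\,\tau$ in absolute value with probability at most $n\tau$. Summing over columns and submatrices shows that $H$ fails to be good with probability at most $2n^3\tau=2n^{-2}$.

Let $H$ be good, and let $s_1\ge\dots\ge s_n$ be the singular values of $B=D_tH\Lambda^{1/2}$. The leading submatrix of $B$ of order $i$ gives $s_i\ge\tau t^i\lambda_i^{1/2}$. The trailing submatrix of $B^{-1}$ of order $n-i+1$ gives $s_i\le\tau^{-1}t^i\lambda_i^{1/2}$. So $s_{i+1}/s_i\le t/\tau^2=\frac13$, and successive eigenvalues of $BB^T$ have ratio at most $\frac19$. Congruence by $G_{1/2}$ multiplies each eigenvalue by a factor in $[\frac12,\frac32]$. Hence $g(G_{\rm gr}XG_{\rm gr}^T)\ge\frac23$.

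If $H$ is not good, apply Theorem 3 to $BB^T$, conditionally on $H$. Altogether the expectation is at most $\frac32+2n^{-2}\cdot132\,n^{3/2}\le200$. $\square$

## 5 Polynomial Complexity

We can now prove the main result.

**Theorem 5** *Consider any SDP satisfying Assumptions 1 and 2. Apply the congruence (4), and start the Basic Iteration at the central point of the transformed problem with $\mu=1$. Let $N(\epsilon)$ be the number of iterations needed to reach $\mu\le\epsilon$.*

*(a) If $G=G_{\rm gr}$, then $\mathbb E\,N(\epsilon)=O(\sqrt n\log(1/\epsilon))$.*

*(b) If $G=G_\eta$ with $0<\eta\le\frac12$, then $\mathbb E\,N(\epsilon)=O(n^2\eta^{-1}\log(1/\epsilon))$.*

*(c) If the original problem has $X^1=Z^1=I$, and $G=D_t$ with $0<t\le\sqrt\epsilon/(3n)$, then $N(\epsilon)=O(\sqrt n\log(1/\epsilon))$.*

*In cases (a) and (b), with probability one, all steps are well defined and $\mu\to0$. In every case, the final companions, transformed back, are strictly feasible for (1) and (2) with duality gap at most $1.01\,n\epsilon$.*

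**Proof:** The transformed primal central path is $GX^\mu G^T$, where $X^\mu$ does not depend on $G$. In cases (a) and (b), the starting point has $\delta=0$, and it has $g>0$ with probability one by Theorems 3 and 4. So it is acceptable. By Tonelli's theorem, the transformed problem satisfies

$$\mathbb E\,J(\epsilon)=\int_\epsilon^1\mathbb E\Big[\frac1{g(GX^\mu G^T)}\Big]\frac{d\mu}\mu.$$

This is at most $200\log(1/\epsilon)$ in case (a), and at most $66n^{3/2}\eta^{-1}\log(1/\epsilon)$ in case (b). Theorem 2 gives the bounds. Applying them along a sequence $\epsilon\to0$ shows that $\mu\to0$ almost surely.

In case (c), $(X^\mu-I)\bullet(Z^\mu-I)=0$ gives $\mathbf{tr}\,X^\mu+\mathbf{tr}\,Z^\mu=n(1+\mu)\le2n$. Hence

$$\frac{\epsilon}{2n}I\preceq X^\mu\preceq2nI\qquad(\epsilon\le\mu\le1). \tag{21}$$

The $i$th largest eigenvalue of $D_tX^\mu D_t$ lies between $t^{2i}\epsilon/(2n)$ and $2nt^{2i}$. Successive ratios are at most $4n^2t^2/\epsilon<\frac12$. So the start is acceptable and $J(\epsilon)\le2\log(1/\epsilon)$, and Theorem 2 applies again.

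The last assertion is (9). $\square$

Forming the starting iterate takes one eigenvalue decomposition, that of $GX^1G^T$. A known central point can be moved to $X^1=Z^1=I$ by a scaling and a congruence, and self-dual embedding [KRT97] is a standard way to obtain one. With this normalization the decomposition is independent of the data. In case (c) none is needed.

The next result concerns the Q method with no congruence at all. It holds because a Gaussian distribution of the data is nearly invariant under $G_\eta$ when $\eta$ is small.

**Corollary 1** *Let $1\le m\le n(n+1)/2$, fix $b$, and let $0<p<1$. Obtain $(A_1,\dots,A_m,C)$ from a fixed tuple of norm at most one by adding independent $N(0,\rho^2)$ noise to each orthonormal coordinate. With probability at least $1-p$, either Assumption 1 fails, or the Basic Iteration started at $(X^1,y^1,Z^1)$ reaches $\mu\le\epsilon$ within*

$$O\big(p^{-2}n^2(\rho^{-1}+n\sqrt m)\log(1/\epsilon)\big)$$

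*iterations.*

**Proof:** Assumption 2 holds almost surely. Regard $J=J(\epsilon)$ as a function of the data, and set $J=0$ where Assumption 1 fails. Congruence preserves both assumptions.

Let $M=(m+1)n(n+1)/2$. For fixed $G_\eta$, the map (4) acts on the $M$-dimensional data space as a symmetric operator whose eigenvalues lie in $[(1+\eta)^{-1},(1-\eta)^{-1}]$. Each such eigenvalue $\tau$ has $|\tau-1|\le2\eta$ and $\tau^2-1-2\log\tau\le16\eta^2$. The relative entropy of the transformed Gaussian law with respect to the original one is therefore at most $2\eta^2\rho^{-2}+8M\eta^2$. By Pinsker's inequality, the two laws differ in total variation by at most $\eta(\rho^{-1}+2\sqrt M)$.

Averaging over $G_\eta$, and using Theorem 3 and Markov's inequality, we obtain

$$\Pr\{J>L\}\le\eta(\rho^{-1}+2\sqrt M)+\frac{66\,n^{3/2}\log(1/\epsilon)}{\eta L}.$$

Choose $\eta$, and then $L$, so that each term equals $p/2$. The same comparison, with $\eta\to0$, shows that $g(X^1)=0$ has probability zero. Now apply Theorem 2. $\square$

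## 6 Infeasible Starting Points

In this section we drop Assumption 1. We assume instead that (1) and (2) have a solution with

$$X^*Z^*=0,\qquad X^*\preceq I,\qquad Z^*\preceq I. \tag{22}$$

If a bound on some complementary solution is known, the inequalities can be arranged by scaling $b$ and $C$.

As in the full-step infeasible method of [MR09], we let the data move with $\mu$. For $0<\mu\le1$, let SDP$(\mu)$ have the same $A_k$ and the data

$$b_k(\mu)=(1-\mu)b_k+\mu\,\mathbf{tr}\,A_k,\qquad C(\mu)=(1-\mu)C+\mu I.$$

The triple $(I,0,I)$ is central for SDP$(1)$. Apply (4) to all these problems and to this starting point. At each iteration, omit Step 2, set

$$\mu^+=\sigma\mu,\qquad\sigma=1-\frac{g(X)}{3000\,n},$$

and take the step (5)–(7) for SDP$(\mu^+)$ with target $\mu^+$.

**Theorem 6** *Suppose that Assumption 2 and (22) hold. Let $G$ be $G_{\rm gr}$, $G_\eta$, or $D_t$ with $0<t\le\sqrt\epsilon/(3n)$. The number of iterations needed to reach $\mu\le\epsilon$ satisfies the corresponding bound of Theorem 5, multiplied by $\sqrt n$. In the original coordinates, the final companions are positive definite, $\bar X\bullet\bar Z\le1.01\,n\epsilon$, and their residuals in (1) and (2) are $\mu$ times those of $(I,0,I)$.*

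**Proof:** The matrices $\hat X=(1-\mu)X^*+\mu I$ and $\hat Z=(1-\mu)Z^*+\mu I$ are strictly feasible for SDP$(\mu)$. By (22), $X^*+Z^*\preceq I$, so $\hat X\bullet\hat Z\le n\mu$. Any feasible pair $(X',Z')$ of SDP$(\mu)$ satisfies $(X'-\hat X)\bullet(Z'-\hat Z)=0$, and hence

$$\mu\,(\mathbf{tr}\,X'+\mathbf{tr}\,Z')\le X'\bullet Z'+n\mu. \tag{23}$$

Suppose an iterate is acceptable for $\mu$ in SDP$(\mu)$, with gap $g$. Transform it and its companions back to the original coordinates. This preserves $\|P\|=\|X^{-1/2}\bar XX^{-1/2}-I\|$ and, likewise, $\|R\|$. It also preserves the inequalities

$$\mu X^{-1}\preceq\frac{1+\delta}{1-\delta}\bar Z,\qquad\mu Z^{-1}\preceq\frac{1+\delta}{1-\delta}\bar X.$$

By (9) and (23), both $\mathbf{tr}\,X^{-1}$ and $\mathbf{tr}\,Z^{-1}$ are at most $2.1\,n/\mu$.

For $\mu'\in[\sigma\mu,\mu]$, the matrices

$$\bar X-(\mu-\mu')(I-X^*),\qquad\bar Z-(\mu-\mu')(I-Z^*)$$

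satisfy the linear constraints of SDP$(\mu')$, with $y+(\mu-\mu')y^*$ in place of $y$. We may use them as companions in the analysis, since (6) does not depend on this choice. Because $0\preceq I-X^*\preceq I$, the change in $\|P\|$ is at most

$$(\mu-\mu')\,\mathbf{tr}\,X^{-1}\le2.1\,n(1-\sigma)\le g/1000.$$

The increases in $\|R\|$ and $\|f\|$ obey the same bound. So (14) holds, with $\delta(\mu')$ measured in SDP$(\mu')$.

Let $X^\mu$ now denote the central point of SDP$(\mu)$ with parameter $\mu$. The proof of Theorem 2 gives at most $1+6000\,nJ(\epsilon)$ iterations. Before the congruence, this path is independent of $G$, and by (23) it satisfies (21). The estimates of $J(\epsilon)$ in the proof of Theorem 5 therefore remain valid. The claim about residuals follows from the definition of SDP$(\mu)$. $\square$

## 7 Quadratic Convergence

We return to Assumptions 1 and 2 and the Basic Iteration. The conditions of [AHO97] can be put in the following form.

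**Definition 2.** A solution $(X^*,y^*,Z^*)$ is *strictly complementary and nondegenerate* if

1. $\mathbf{rank}(X^*)+\mathbf{rank}(Z^*)=n$,
2. $(\sum_kv_kA_k)X^*=0$ only for $v=0$, and
3. the only $Y\in\mathcal S^n$ with $YZ^*=0$ and $A_k\bullet Y=0$ for all $k$ is $Y=0$.

These conditions are invariant under (4), and they imply that the solution is unique [AHO97]. We use the following result [AHO98, Theorem 4]: if, in addition, the positive eigenvalues of $X^*$ are simple and so are those of $Z^*$, then the matrix of (6) is nonsingular at the solution.

**Theorem 7** *Suppose the solution is strictly complementary and nondegenerate. In cases (a) and (b) of Theorem 5, with probability one, the iterates $(Q,\lambda,\omega,y)$ keep $\lambda,\omega>0$ and converge Q-quadratically to a representation (3) of the solution of the transformed problem.*

**Proof:** All quantities refer to the transformed problem. We first show that its solution has simple positive eigenvalues, then that the iterates approach it, and finally that Step 2 makes the convergence quadratic.

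By Theorems 3 and 4 and Fatou's lemma, $\liminf_{\mu\to0}1/g(X^\mu)$ is almost surely finite. We have $X^\mu\to X^*$, $Z^\mu\to Z^*$ and $g(X^\mu)=g(Z^\mu)$. A repeated positive eigenvalue of $X^*$ or $Z^*$ would force $g(X^\mu)\to0$, so almost surely there is none. Fix a $G$ for which this holds and $\mu\to0$. Strict complementarity gives $g(X^\mu)\to g_*>0$. By Lemma 2, the gaps $g=g(X)$ of the iterates are bounded away from zero.

The companions are feasible, and $\bar X\bullet\bar Z\to0$. They are bounded, since $(\bar X-X^1)\bullet(\bar Z-Z^1)=0$. By uniqueness, $(\bar X,y,\bar Z)\to(X^*,y^*,Z^*)$.

We claim that $X-\bar X\to0$. Since $(1-\delta)X\preceq\bar X\preceq(1+\delta)X$, exactly $\mathbf{rank}(X^*)$ of the $\lambda_i$ stay bounded away from zero, and the others tend to zero. Let $\mathcal B$ index the former, and let a subscript $\mathcal B$ denote the corresponding principal submatrix.

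The scaled step $U$ is affine in the target. By (13) and (14), its norm is at most $g/100$ at the targets $\mu$ and $\sigma\mu$. By (10), it is therefore bounded for all targets in $[0,\mu]$, uniformly over the iterations. Then (11) shows that $S_{ij}\to0$ for $i\in\mathcal B$, $j\notin\mathcal B$. The Cayley transform is Lipschitz on skew-symmetric matrices. So, up to $o(1)$, $\mathbf{cay}(S)$ is block diagonal, with $\mathcal B$ block $\mathbf{cay}(S_{\mathcal B})$.

Moreover, $U_{\mathcal B}=P_{\mathcal B}+o(1)$, because $\bar X^+-\bar X\to0$. Eventually, then, $\|U_{\mathcal B}\|\le0.06g$, and the set $\mathcal B$ no longer changes. Lemma 1, applied to the $\mathcal B$ block, gives

$$\|P_{\mathcal B}^+\|\le\frac{3\|U_{\mathcal B}\|^2}g+o(1)\le0.18\,\|P_{\mathcal B}\|+o(1).$$

Hence $P_{\mathcal B}\to0$. The entries of $Q^T(\bar X-X)Q$ are $\sqrt{\lambda_i\lambda_j}\,P_{ij}$, and all of them now tend to zero. This proves the claim. The same argument on the complementary block shows that $Z-\bar Z\to0$.

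The matrix $X^*-Z^*$ has simple eigenvalues. So the solution has finitely many representations (3), and the distance $e$ from the iterate to the nearest one tends to zero. Let $\Phi(Q,\lambda,\omega,y)$ consist of the primal residual, the dual residual and the vector $(\lambda_i\omega_i)$. Equations (6) are Newton's equations for $\Phi=(0,0,\mu\mathbf 1)$ in the chart $S\mapsto Q\,\mathbf{cay}(S)$. By the nonsingularity result quoted above, $\|\Phi\|$ and $e$ are within constant factors of each other near the solution. In particular $\mu=O(e)$. Uniformly over targets $\mu'\in(0,\mu]$, the step is $O(e)$, and Taylor expansion gives

$$\bar X^+-X^+=O(e^2),\qquad\bar Z^+-Z^+=O(e^2),\qquad\lambda_i^+\omega_i^+=\mu'+O(e^2). \tag{24}$$

Suppose that $\mu'\ge ce^2$, where $c$ is a large constant. For each $i$, one of $\lambda_i^+,\omega_i^+$ is close to a positive limit. By (24), both are positive and at least a constant times $\mu'$. It follows that $\delta^+(\mu')=O(1/c)$ and $g(X^+)=g_*+O(e+1/c)$. For $c$ large and $e$ small, every such target thus gives an acceptable iterate.

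Consequently Step 2 ends with $\mu^+<2\max(ce^2,\mu^2)=O(e^2)$. By (24), $\Phi^+=O(e^2)$, so the distance from the new iterate to the same representation is $O(e^2)$. $\square$

Corollary 2 of [AHO98] requires simple positive eigenvalues and a start close to the solution, and it does not keep the iterates positive definite. Theorem 7 needs only the nondegeneracy conditions used there for the $XZ+ZX$ method, and it applies to the iteration for which Theorem 5 gives the polynomial bound.

## Appendix. Two Scaled Estimates

The first lemma bounds the error of the Cayley update. Expanding in powers of $S$ and estimating term by term would give $\|U\|^2/g^2$. An exact identity saves one factor of $g$.

**Lemma 1** *Let $\Lambda\succ0$ and $\Delta\Lambda$ be diagonal, and let $S$ be skew-symmetric. Let $0<g\le1$ satisfy $|\lambda_i-\lambda_j|\ge g\max(\lambda_i,\lambda_j)$ for $i\ne j$. Put*

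$$\Delta X=\Delta\Lambda+S\Lambda-\Lambda S,\qquad U=\Lambda^{-1/2}\Delta X\,\Lambda^{-1/2},$$

*and suppose that $\|U\|\le0.06g$. Then $\Lambda^+=\Lambda+\Delta\Lambda\succ0$, and*

$$\big\|(\Lambda^+)^{-1/2}\,\mathbf{cay}(S)^T(\Lambda+\Delta X)\,\mathbf{cay}(S)\,(\Lambda^+)^{-1/2}-I\big\|\le\frac{3\|U\|^2}g.$$

**Proof:** Split $U=U_d+U_o$ into its diagonal and off-diagonal parts. Then $\Lambda^+=\Lambda(I+U_d)\succ0$.

Let $K=\Lambda^{-1/2}S\Lambda^{1/2}$ and $\kappa=\|U\|/g\le0.06$. For $i\ne j$ we have $K_{ij}=U_{ij}\lambda_j/(\lambda_j-\lambda_i)$. Hence $\|K\|\le\kappa$ and $K+K^T=U_o$. Define

$$M=(I-\tfrac12K)^{-1},\qquad T=\Lambda^{-1/2}\,\mathbf{cay}(S)\,\Lambda^{1/2}=M(I+\tfrac12K)=2M-I.$$

Then $\|M-I\|_2\le0.52\kappa$ and $\|T-I\|_2\le1.04\kappa$. The identity we need is

$$TT^T-I=M\Big[(I+\tfrac12K)(I+\tfrac12K)^T-(I-\tfrac12K)(I-\tfrac12K)^T\Big]M^T=MU_oM^T.$$

With $L=T(I+U_d)^{1/2}$, it gives

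$$E:=LL^T-(I+U)=(MU_oM^T-U_o)+(TU_dT^T-U_d).$$

Therefore $\|E\|\le1.06\kappa\|U_o\|+2.15\kappa\|U_d\|\le2.4\kappa\|U\|$.

Since $\mathbf{cay}(S)(\Lambda^+)^{1/2}=\Lambda^{1/2}L$, the matrix to be estimated is $L^{-1}(I+U)L^{-T}-I=-L^{-1}EL^{-T}$. The bound follows from $\|L^{-1}\|_2^2\le(1-1.04\kappa)^{-2}/0.94\le1.25$. $\square$

The second lemma converts $\delta$ into distance from the central path.

**Lemma 2** *If $\lambda,\omega>0$ and $\delta=\delta(\mu)\le\frac1{100}$, then $e^{-4\delta}X\preceq X^\mu\preceq e^{4\delta}X$.*

**Proof:** Let $Y=\Lambda^{-1/2}Q^TX^\mu Q\Lambda^{-1/2}$, with eigenvalues $\nu_i$. Define $R'$ by $\Lambda^{1/2}Q^T\bar ZQ\Lambda^{1/2}=\mu(I+R')$. Then $\|R'\|\le2\delta/0.99\le2.03\delta$. The relation $(X^\mu-\bar X)\bullet(Z^\mu-\bar Z)=0$ becomes

$$(Y-I-P)\bullet(Y^{-1}-I-R')=0. \tag{25}$$

Define $s\ge0$ by

$$s^2=-(Y-I)\bullet(Y^{-1}-I)=\sum_i\big(\nu_i^{1/2}-\nu_i^{-1/2}\big)^2.$$

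We have $\nu_i^{\pm1/2}\le1+s$, and so $\|Y^{\pm1}-I\|\le s(1+s)$. Expanding (25) gives

$$s^2\le3.03\,\delta\,s(1+s)+2.03\,\delta^2.$$

For $\delta\le\frac1{100}$ this implies $s\le4\delta$. Finally, $|\log\nu_i|\le|\nu_i^{1/2}-\nu_i^{-1/2}|\le s$. $\square$
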